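\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}

\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\bvt}{{\boldsymbol\vartheta}}
\newcommand{\bPsi}{{\boldsymbol\Psi}}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bzero}{\mathbf 0}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\sC}{\mathsf C}
\newcommand{\sJ}{\mathsf J}
\newcommand{\ttL}{\mathtt L}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\vk}{\varkappa}
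\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\conv}{conv}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}

\title{The Exact Minimax Regret of Tracking\\ the Best Expert under Quadratic Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online prediction with quadratic losses whose Hessians are chosen by the adversary. This game underlies the score-based change point detector of Markovich and Puchkin. For every compact family of strongly convex quadratic losses on $\R^d$ satisfying a constraint qualification, we prove that the minimax regret against experts with $m$ segments is $(\sC_m+o(1))\log T$, where $\sC_m$ is the weight of a heaviest path with $m$ vertices in the parameter space. An edge is weighted by an inverse Cram\'er exponent. A vertex is weighted by the value of a periodic control problem, which can exceed the i.i.d.\ constant by a factor of order $d/\log d$. We also show that the fixed share forecaster attains the optimal constant $\sC_1$ for the static regret, while the exponentially weighted average forecaster can miss it by a factor of the same order.
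\end{abstract}

\section{Introduction}

Let $\cK$ be a compact set of pairs $z=(A,\bb)$, where $A\in\R^{d\times d}$ is symmetric positive definite and $\bb\in\R^d$. Each pair defines a loss and its gradient,
\[
 \ell_z(\bt)=\tfrac12\bt^\top A\bt-\bb^\top\bt,\qquad \bg_z(\bt)=A\bt-\bb .
\]
On the round $t\in\{1,\dots,T\}$, a forecaster picks $\widehat\bt_t\in\R^d$, then observes $z_t=(A_t,\bb_t)\in\cK$ and pays $\ell_t(\widehat\bt_t)=\ell_{z_t}(\widehat\bt_t)$. It competes with compound experts having at most $m$ segments:
\[
 \cR_{T,m}=\sum_{t=1}^T\ell_t(\widehat\bt_t)-\min_{0=\tau_0\le\dots\le\tau_m=T}\ \sum_{k=1}^m\ \min_{\bt\in\R^d}\sum_{t=\tau_{k-1}+1}^{\tau_k}\ell_t(\bt).
\]
We are interested in the minimax regret $\cV_{T,m}=\inf\sup\E\cR_{T,m}$. The infimum is over possibly randomized forecasters that know $\cK$, $T$ and $m$, and the supremum is over sequences in $\cK^T$.

\citet{mp24} arrived at this game from change point detection. Given a feature map $\bPsi$ and observations $\bx_t$, they take the score matching losses
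\begin{equation}\label{eq:sm}
 A_t=\nabla\bPsi(\bx_t)\nabla\bPsi(\bx_t)^\top+\gamma I_d,\qquad \bb_t=-\Delta\bPsi(\bx_t).
\end{equation}
They raise an alarm when a continuous version of fixed share \citep{hw98} gets sufficiently far ahead of exponential weighting. Their analysis rests on two regret bounds, Theorems D.2 and D.4. For a sufficiently small learning rate $\eta$, these give
\begin{equation}\label{eq:mp}
 \cR_{T,m}\le\frac1\eta\Big(\frac{md}2+m-1\Big)\log T+O(1).
\end{equation}
We determine how far the coefficient of $\log T$ can be lowered by any forecaster.

Logarithmic upper bounds for curved losses are classical \citep{hak07,hs09}. Sharp constants for the static regret ($m=1$) are known when the curvature is prescribed \citep{tw00,abrt08,kmb14} or is revealed before the prediction, as in linear regression \citep{vovk01,gghs19}. Neither is the case in \eqref{eq:sm}. On i.i.d.\ data, the constant of a plug-in forecaster is a ratio of gradient variance to curvature \citep{wei92,gr05}. \citet{gk10} proved a matching lower bound for one-parameter exponential families. For $m\ge2$, the closest sharp result concerns the logarithmic loss, where the coefficient is $md/2+m-1$ \citep{merhav93,sm99}. There the cost of a segment and the cost of a switch do not depend on the parameters. For tracking a scalar mean under the squared loss, \citet{giz26} proved a logarithmic lower bound per change, up to an unspecified constant. We are not aware of a published sharp constant for adversarial Hessians.

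Three effects shape the answer. First, within a segment the adversary gains from supplying noise in a direction just before the curvature in that direction arrives, and can repeat this on every time scale. Second, it must do so without moving the optimal parameter, because a tracking forecaster profits from any drift. Third, the regret from hiding a switch depends on the parameters on both sides of it, so the segments cannot be optimized separately.

\medskip\noindent\textbf{Contribution.}\quad We prove the following.
\begin{itemize}
\item We find $\lim_T\cV_{T,m}/\log T$ for every $m$ and every regular family $\cK$ (Theorem~\ref{th:main}). An arbitrarily small enlargement makes any family regular, and the upper bound needs no regularity.
\item The fixed share forecaster of \citet{mp24}, with any small constant learning rate, attains the optimal constant for $m=1$. On no sequence does it lose more than $O(\log\log T)$ to exponential weighting (Theorem~\ref{th:fs}).
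\item For losses of the form \eqref{eq:sm}, individual sequences can be harder than all i.i.d.\ sources by a factor of order $d/\log d$. Exponential weighting can be suboptimal by the same factor (Theorem~\ref{th:gap}). Neither gap can exceed $O(d)$.
\end{itemize}

\noindent\textbf{Paper structure.}\quad Section~\ref{sec:main} defines the constant and states the main theorem. Section~\ref{sec:app} treats the two forecasters of \citet{mp24}, and Section~\ref{sec:ex} gives examples. The proofs are in the appendix.

\medskip\noindent\textbf{Notation.}\quad Vectors are written in bold. We fix positive $\gamma,\Gamma,\beta$ with $\gamma I_d\preceq A\preceq\Gamma I_d$ and $\|\bb\|\le\beta$ on $\cK$. We put $\cB=\{\bt:\|\bt\|\le\beta/\gamma\}$ and $G=\max_{\cK\times\cB}\|\bg_z(\bt)\|$. For a distribution $P$ on $\cK$,
\[
 H_P=\E_PA,\qquad \bt_P=H_P^{-1}\E_P\bb,\qquad \Sigma_P=\E_P\,\bg_z(\bt_P)\bg_z(\bt_P)^\top .
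\]
Thus $\bt_P$ minimizes the expected loss. The set $\Theta$ of all such minimizers is a compact subset of $\cB$, and $\cP(\bt)=\{P:\bt_P=\bt\}$. We write $L_{s:t}=\sum_{j=s}^t\ell_j$ and $R_T=\cR_{T,1}$. Positive constants $c,C$ may change from line to line. They depend only on $\cK$, $m$ and the parameters of the forecaster at hand. All asymptotic statements refer to $T\to\infty$ with these quantities fixed.

\section{Minimax Regret with Quadratic Loss}\label{sec:main}

\subsection{The Price of a Segment}

A \emph{schedule} is a measurable family $(P_t)_{t>0}$ of distributions on $\cK$. It is a \emph{cycle at} $\bt\in\Theta$ if there is $\rho>1$ such that $P_t\in\cP(\bt)$ and $P_{\rho t}=P_t$ for all $t$. The \emph{value} of the cycle is
\begin{equation}\label{eq:J}
 \frac1{\log\rho}\int_1^\rho\tr\bigg[\Big(\int_0^tH_{P_s}\,\dd s\Big)^{-1}\Sigma_{P_t}\bigg]\dd t .
\end{equation}
Let $\sJ(\bt)$ be the supremum of the values of all cycles at $\bt$.

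A constant cycle has the value $\tr(H_P^{-1}\Sigma_P)$, and we denote the maximum of this trace over all $P$ by $\sJ_{\rm iid}$. If all $P\in\cP(\bt)$ share the same $H_P$, then \eqref{eq:J} is an average of such traces. In that case
\begin{equation}\label{eq:flat}
 \sJ(\bt)=\max_{P\in\cP(\bt)}\tr(H_P^{-1}\Sigma_P).
\end{equation}

\subsection{The Price of a Switch}

For $\bt\in\Theta$ and $\bt'\in\R^d\setminus\{\bt\}$, define
\[
 \Lambda(\bt,\bt')=\inf\Big\{\vk>0:\ \E_P\exp\Big(\frac{\ell_z(\bt)-\ell_z(\bt')}\vk\Big)\le1\ \text{ for all }P\in\cP(\bt)\Big\}.
\]
On the diagonal, which represents very small jumps, put $\Lambda(\bt,\bt)=\max_{P\in\cP(\bt)}\lambda_{\max}(H_P^{-1}\Sigma_P)$. The exponential moment inequality is the central condition of \citet{vgmrw15} for a single pair of parameters. It also determines the multiplier in the score-based CUSUM of \citet{wu23}.

\subsection{The Minimax Constant}

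The lower bound needs a constraint qualification of Mangasarian--Fromovitz type. Call a unit vector $\be$ a \emph{normal} at $\bt\in\Theta$ if $\be^\top\bg_z(\bt)\le0$ for all $z\in\cK$. The point $\bt$ is \emph{regular} if there is $\bv\in\R^d$ such that $\be^\top A\bv>0$ for all normals $\be$ at $\bt$ and all $(A,\bb)\in\cK$. The family $\cK$ is regular if every point of $\Theta$ is.

\begin{Lem}\label{lem:reg}
A point with at most one normal is regular. The family $\cK$ is regular in each of the following cases.
\begin{enumerate}
\item[(a)] $\cK=\{(A,\bb+\bw):(A,\bb)\in\cK_0,\ \|\bw\|\le\eps\}$ for a compact family $\cK_0$ and some $\eps>0$.
\item[(b)] There is $\bt_0$ such that $A\bt_0$ is an interior point of $\conv\{\bb:(A,\bb)\in\cK\}$ for every $A$ occurring in $\cK$.
\end{enumerate}
\end{Lem}

Case (b) covers any compact set of Hessians combined with a constraint $\|\bb\|\le\beta$ or $\|A^{-1/2}\bb\|\le Y$.

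\begin{Th}\label{th:main}
For $m\ge1$, let
\[
 F(\bt_1,\dots,\bt_m)=\frac12\sum_{k=1}^m\sJ(\bt_k)+\sum_{k=1}^{m-1}\Lambda(\bt_k,\bt_{k+1}),\qquad \sC_m=\sup_{\Theta^m}F .
\]
For any regular points $\bt_1,\dots,\bt_m\in\Theta$,
\[
 F(\bt_1,\dots,\bt_m)\le\liminf_{T\to\infty}\frac{\cV_{T,m}}{\log T}\le\limsup_{T\to\infty}\frac{\cV_{T,m}}{\log T}\le\sC_m .
\]
In particular, $\cV_{T,m}=(\sC_m+o(1))\log T$ whenever $\cK$ is regular.
\end{Th}

The lower bound uses an oblivious adversary. The upper bound goes through the minimax theorem, so for $m\ge2$ it does not supply an efficient forecaster. We do not determine the limit for irregular families. The next statement relates $\sC_m$ to the shape of \eqref{eq:mp}.

\begin{Prop}\label{prop:shape}
Let $\Lambda_*=\max_P\lambda_{\max}(H_P^{-1}\Sigma_P)$. Then
\begin{equation}\label{eq:shape}
 \sC_m\le m\sC_1+(m-1)\Lambda_*\le\Big(\frac{md}2+m-1\Big)\Lambda_* ,
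\end{equation}
with equalities if $d=1$.
\end{Prop}

In dimension one, the best possible bound is therefore \eqref{eq:mp} with $1/\eta$ replaced by $\Lambda_*$. In higher dimensions either inequality can be strict, as Section~\ref{sec:ex} shows.

\section{Application to Exponential Weighting and Fixed Share}\label{sec:app}

We recall the two forecasters in the closed form of \citet[Lemmata 2.1--2.3]{mp24}. They have a prior precision $\lambda>0$, a constant learning rate $\eta>0$ and a shifting parameter $\alpha$. Put $\mu=\lambda/\eta$ and
\begin{gather*}
 S_{s:t}=\mu I_d+\sum_{j=s}^tA_j,\qquad \widehat\bt_{s:t}=S_{s:t}^{-1}\sum_{j=s}^t\bb_j\in\cB,\\
 \Phi_{s:t}=\min_\bt\Big\{L_{s:t}(\bt)+\frac\mu2\|\bt\|^2\Big\},\qquad Z_{s:t}=\det(S_{s:t}/\mu)^{-1/2}e^{-\eta\Phi_{s:t}} .
\end{gather*}
Empty sums are zero. The exponentially weighted forecaster (EW) predicts $\widehat\bt_{1:t-1}$. For fixed share (FS), let $V_0=1$, $v_{1,t}=(1-\alpha)^{t-1}$, $v_{s,t}=\alpha(1-\alpha)^{t-s}V_{s-1}$ for $2\le s\le t$, and $V_t=\sum_{s\le t}v_{s,t}Z_{s:t}$. Its prediction is the convex combination
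\[
 \widehat\bt{}^{FS}_t=\sum_{s=1}^tp_{s,t}\widehat\bt_{s:t-1},\qquad p_{s,t}=v_{s,t}Z_{s:t-1}/V_{t-1}.
\]

\begin{Prop}\label{prop:ew}
If $z_1,\dots,z_T$ are i.i.d.\ with law $P$, then $\E R_T^{EW}=\frac12\tr(H_P^{-1}\Sigma_P)\log T+O(1)$, uniformly in $P$. On every sequence, $0\le R_T^{EW}\le\frac{27}8\,d\,\sJ_{\rm iid}\log T+C$.
\end{Prop}

The first assertion is the familiar i.i.d.\ formula, included for comparison. Fixed share was designed to compete with compound experts, and one might expect it to pay for this in static regret. To leading order it pays nothing, and it is in fact optimal.

\begin{Th}\label{th:fs}
Let $\alpha=1/T$, and assume that $\|A^{-1/2}\bg_z(\bt)\|^2\le1/(2\eta)$ for all $z=(A,\bb)\in\cK$ and $\bt\in\cB$. Then, for $T\ge3$ and uniformly over all sequences in $\cK^T$,
\[
 R_T^{FS}\le R_T^{EW}+C\log\log T\qquad\text{and}\qquad R_T^{FS}\le(\sC_1+o(1))\log T .
\]
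\end{Th}

The condition on $\eta$ is a uniform version of the one in \citet[Theorem D.2]{mp24}. In contrast to \eqref{eq:mp}, the leading constant does not depend on $\eta$. A single forecaster is thus asymptotically minimax for all regular families with given $\gamma,\Gamma,\beta$. The first inequality also says that the test statistic $\widehat S_T=R_T^{EW}-R_T^{FS}$ of \citet{mp24} is never below $-C\log\log T$.

The proof shows that the compound experts give FS nonpositive regret on every sequence with a substantial drift. The idea of disposing of bad sequences by putting a little prior mass on a larger model appears, for the logarithmic loss, in \citet{tb24}.

\section{Examples}\label{sec:ex}

\subsection{A Fixed Hessian}

Let $A=I_d$ and $\|\bb\|\le\beta$. By \eqref{eq:flat} and Proposition~\ref{prop:shape}, both $\sJ$ and $\Lambda$ are at most $\beta^2$. Both equal $\beta^2$ at the origin, as the uniform law on two antipodal points shows. Hence, in every dimension,
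\[
 \cV_{T,m}=\big(3m/2-1+o(1)\big)\beta^2\log T .
\]
For $m=1$ this is the constant of \citet{tw00}.

Now let $A=I_d$, $d\ge2$, and let $\bb$ range over the vertices of a regular simplex with edge length $\sqrt2$. This is the Brier game with $d+1$ outcomes, and it is regular by Lemma~\ref{lem:reg}(b). If $\bt$ has barycentric coordinates $p_i$, then $\sJ(\bt)=1-\sum_ip_i^2$, which is maximal only at the centre. There $\Lambda(\bt,\bt)=1/(d+1)$, while $\Lambda(\bt,\bt)=1/2$ at the midpoint of an edge. The supremum of $F$ is attained, since $\Lambda$ is upper semicontinuous (Lemma~\ref{lem:Lambda}). So the first inequality in \eqref{eq:shape} is strict for all $m\ge2$. Even in this classical game, the worst price of a segment and the worst price of a switch do not add up.

\subsection{Score Matching Losses}

Let $d\ge2$ and $\gamma=d^{-2}$. Let $\be_1,\dots,\be_d$ be the standard basis, and let $\Pi_k$ project onto the first $k$ coordinates. Consider the following families in dimensions $d$ and $2d$:
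\begin{align*}
 \cK_1&=\big\{(\gamma I_d+\Pi_k,\ \pm\be_k):1\le k\le d\big\},\\
 \cK_2&=\big\{\big(\operatorname{diag}(\gamma I_d+\Pi_k,\ (1+\gamma)I_d),\ (\pm\be_k,\be_k)\big):1\le k\le d\big\}.
\end{align*}
Both consist of losses of the form \eqref{eq:sm}. Indeed, take $\bPsi(\bx)=(\psi(x_j))_j$ with a polynomial $\psi$ for which $(\psi',\psi'')$ assumes the values $(0,0)$, $(1,0)$, $(1,1)$ and $(1,-1)$.

\begin{Th}\label{th:gap}
\begin{enumerate}
\item[(a)] On $\cK_1$, every i.i.d.\ source gives $\E R_T^{EW}\le\frac12\log(1+d^2)\log T+C$. Nevertheless, $\cV_{T,m}\ge(md/8-o(1))\log T$.
\item[(b)] On $\cK_2$, the worst-case static regret of EW is at least $(d/8-o(1))\log T$ for all $\lambda$ and $\eta$, even if they depend on $T$. Under the conditions of Theorem~\ref{th:fs}, that of FS is at most $\frac12\big(1+\log(1+d^2)+o(1)\big)\log T$.
\end{enumerate}
\end{Th}

By Proposition~\ref{prop:ew}, both static gaps are within a factor $O(\log d)$ of the largest possible ones.

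Part (a) also limits a proof strategy. The pre-change bound of \citet[Theorem 3.3]{mp24} contains a term proportional to $d\log\tau^*$, where $\tau^*$ is the change point, and inherits it from a worst-case regret bound. On $\cK_1$, no such bound for any forecaster can reduce this term below $(d/8-o(1))\log\tau^*$, although the expected regret on i.i.d.\ data has a coefficient of order $\log d$.

\appendix

\section{Proofs of the Results from Section \ref{sec:main}}

\subsection{Proof insights and preliminaries}

In the lower bound, the adversary alternates between two phases. It first follows a cycle, perturbed so that the current empirical minimizer is always the best prediction. It then hides a short burst at a random time. In the upper bound, we show that the Bayes predictions are almost constant on each of polylogarithmically many predictable blocks. Restarting at a block boundary is nearly free, and the regret between a switch and the next boundary is controlled by $\Lambda$.

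For $\bar z=(H,\bc)\in\conv\cK$ and $z\in\cK$, put
\[
 q(\bar z,z)=\|H^{-1/2}\bg_z(H^{-1}\bc)\|^2 .
\]
This function is bounded and Lipschitz, and it is a quadratic form in $z$ with bounded coefficients. For a schedule, define
\[
 \bar z(t)=\frac1t\int_0^t\E_{P_s}z\,\dd s,\qquad r(t)=\frac1t\,\E_{P_t}q(\bar z(t),z),\qquad \bar P_t=\int_{t-1}^tP_s\,\dd s .
\]
We call $r$ the \emph{rate}. For a cycle, it is the integrand in \eqref{eq:J}, and $r(\rho t)=r(t)/\rho$. Since $\|\bar z'(t)\|\le C/t$,
\begin{equation}\label{eq:disc}
 \int_1^Tr(t)\,\dd t=\sum_{t=1}^T\frac1t\,\E_{\bar P_t}q(\bar z(t),z)+O(1)
\end{equation}
uniformly over schedules. We identify a sequence $z_1,z_2,\dots$ with the schedule $P_t=\delta_{z_{\lceil t\rceil}}$ and denote its running average by $\bar z_t=(\bar A_t,\bar\bb_t)$.

\begin{Lem}\label{lem:ftl}
Fix $\mu\ge0$. On every sequence, the forecaster $\widehat\bt_{1:t-1}$ (with $\widehat\bt_{1:0}=\bzero$) satisfies
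\[
 0\le R_T=\frac12\sum_{t=1}^T\frac{q(\bar z_t,z_t)}t+O(1)=\frac12\int_1^Tr(t)\,\dd t+O(1).
\]
\end{Lem}

\begin{proof}
Let $\bg_{s,t}=\bg_{z_t}(\widehat\bt_{s:t-1})$. At the point $\widehat\bt_{s:t-1}$, the objective defining $\Phi_{s:t}$ has gradient $\bg_{s,t}$ and Hessian $S_{s:t}$. Hence
\begin{equation}\label{eq:incr}
 \Phi_{s:t}-\Phi_{s:t-1}=\ell_t(\widehat\bt_{s:t-1})-\tfrac12\bg_{s,t}^\top S_{s:t}^{-1}\bg_{s,t}.
\end{equation}
Sum over $t$ with $s=1$ and use $0\le\Phi_{1:T}-\min L_{1:T}\le C$. Since $\widehat\bt_{1:t-1}=\bar A_t^{-1}\bar\bb_t+O(1/t)$ and $S_{1:t}/t=\bar A_t+O(1/t)$, we have $\bg_{1,t}^\top S_{1:t}^{-1}\bg_{1,t}=q(\bar z_t,z_t)/t+O(t^{-2})$. The last equality is \eqref{eq:disc}.
\end{proof}

\begin{Lem}\label{lem:sample}
Consider a schedule with rate $r$ and a random sequence $z_1,z_2,\dots$ in $\cK$. Suppose that, for all $t>n$, the first and second conditional moments of $z_t$ given the past are at expected distance at most $\delta$ from those of $\bar P_t$. Then the forecaster of Lemma~\ref{lem:ftl} satisfies $|\E R_T-\frac12\int_1^Tr|\le C(1+n+\delta\log T)$.
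\end{Lem}

\begin{proof}
Splitting each $z_j$ into its conditional mean and a martingale difference gives $\E\|\bar z_t-\bar z(t)\|\le C(t^{-1/2}+n/t+\delta)$. As $q$ is Lipschitz and quadratic in its second argument, the same bound holds for $|\E q(\bar z_t,z_t)-\E_{\bar P_t}q(\bar z(t),z)|$. Divide by $t$, sum, and apply \eqref{eq:disc} and Lemma~\ref{lem:ftl}.
\end{proof}

\begin{Lem}\label{lem:nodrift}
Fix $K>0$ and $\bt\in\Theta$. For each $T$ in an unbounded set, let a sequence $z_1,\dots,z_n$ with $n\le T$ and a point $\bu_T$ be given. Suppose that $\bu_T\to\bt$ and
\[
 \Big\|\sum_{j\le t}\bg_{z_j}(\bu_T)\Big\|\le K\sqrt{t\log T}\qquad\text{for all }t\le n .
\]
Then the forecaster of Lemma~\ref{lem:ftl} satisfies $R_n\le(\frac12\sJ(\bt)+o(1))\log T$.
\end{Lem}

\begin{proof}
Fix an integer $\rho\ge2$. Take a schedule with $P_t\in\cP(\bt)$ for almost all $t\le\rho$, and compare it with a cycle that agrees with it almost everywhere on $(1,\rho]$. For $t\in[1,\rho]$, their means $\bar z(t)$ differ by at most $C/t$, and their rates by at most $C/t^2$. Thus $\int_1^\rho r\le\sJ(\bt)\log\rho+C_0$, where $C_0$ does not depend on $\rho$.

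We claim that there is $\eps>0$ such that, for every schedule,
\begin{equation}\label{eq:compact}
 \sup_{t\le\rho}\Big\|\int_0^t\E_{P_s}\bg_z(\bt)\,\dd s\Big\|\le\eps\quad\Longrightarrow\quad\int_1^\rho r\le\sJ(\bt)\log\rho+C_0+1 .
\end{equation}
Otherwise take counterexamples with $\eps\to0$. Along a subsequence, the measures $\dd s\,P_s(\dd z)$ on $[0,\rho]\times\cK$ converge weakly. The limit has Lebesgue first marginal, so it disintegrates into a schedule, and $P_s\in\cP(\bt)$ for almost all $s$. The functions $\bar z(\cdot)$ converge pointwise and are uniformly Lipschitz on $[1,\rho]$, so they converge uniformly there. Then the integrals $\int_1^\rho r$ converge, which contradicts the previous paragraph.

Apply \eqref{eq:compact} to the rescaled sequence $P_t=\delta_{z_{\lceil Nt\rceil}}$, where $N$ is a power of $\rho$ and $\log^2T\le N\le n/\rho$. The supremum is at most $K\sqrt{\rho/\log T}+\rho\Gamma\|\bu_T-\bt\|$, which is below $\eps$ for large $T$. So the rate of the original sequence satisfies $\int_N^{\rho N}r\le\sJ(\bt)\log\rho+C_0+1$. Since $r(t)\le C/t$, the times not covered by these intervals contribute at most $C(\log\log T+\log\rho)$. Use Lemma~\ref{lem:ftl}, and let $T\to\infty$ and then $\rho\to\infty$.
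\end{proof}

For $P\in\cP(\bt)$, a unit vector $\be$ and a fixed $\vk>0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
 \E_P\exp\Big(\frac{\ell_z(\bt)-\ell_z(\bt+h\be)}\vk\Big)=1+\frac{h^2}{2\vk^2}\,\be^\top(\Sigma_P-\vk H_P)\be+O(h^3),\qquad h\downarrow0,
\end{equation}
uniformly in $\bt$, $P$ and $\be$.

\begin{Lem}\label{lem:Lambda}
The function $\Lambda$ is upper semicontinuous on $\Theta\times\R^d$ and is at most $G^2/\gamma$. If $P\in\cP(\bt)$, $\xi\ge0$ and $\xi\Lambda(\bt,\bt')\le1$, then $\E_Pe^{\xi(\ell_z(\bt)-\ell_z(\bt'))}\le1$.
\end{Lem}

\begin{proof}
Let $\bw=\bt'-\bt$ and $X=\ell_z(\bt)-\ell_z(\bt')=-\bw^\top\bg_z(\bt)-\frac12\bw^\top A\bw$. The function $\xi\mapsto\E_Pe^{\xi X}$ is convex, continuous and equal to $1$ at zero, which gives the last claim. By Hoeffding's lemma it is at most $\exp(\xi(\xi G^2-\gamma)\|\bw\|^2/2)$. This gives $\Lambda\le G^2/\gamma$ off the diagonal. On the diagonal the bound is immediate.

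Let $(\bt_n,\bt_n')\to(\bt,\bt')$ with $\Lambda(\bt_n,\bt_n')>\vk>0$, and let $P_n\in\cP(\bt_n)$ witness this inequality. We may assume that $P_n\to P\in\cP(\bt)$ weakly. If $\bt\ne\bt'$, then $\E_Pe^{X/\vk}\ge1$ and $\E_PX<0$. By strict convexity, $\E_Pe^{\xi X}>1$ for all $\xi>1/\vk$, so $\Lambda(\bt,\bt')\ge\vk$. If $\bt=\bt'$, then \eqref{eq:taylor} or the definition on the diagonal gives unit vectors $\be_n$ with $\be_n^\top(\Sigma_{P_n}-\vk H_{P_n})\be_n\ge-o(1)$. In the limit, $\Lambda(\bt,\bt)\ge\vk$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:reg}}

If there is no normal, take $\bv=\bzero$. If $\be$ is the only normal, take $\bv=\be$.

In case (a), the set $\conv\{\bg_z(\bt):z\in\cK\}$ is a union of closed balls of radius $\eps$. One of them, with centre $\bc$, contains the origin. A normal satisfies $\be^\top\bc+\eps\le0$. Since $\|\bc\|\le\eps$, this forces $\be=-\bc/\eps$.

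In case (b), a normal satisfies $\be^\top A\bt\le\min\{\be^\top\bb:(A,\bb)\in\cK\}<\be^\top A\bt_0$ for each $A$. So $\bv=\bt_0-\bt$ works. \qed

\subsection{Proof of Theorem \ref{th:main}: the lower bound}

Say that $\bu$ is \emph{$\delta$-reachable} from $\bt\in\Theta$ if every $P\in\cP(\bt)$ is within total variation distance $\delta$ of a member of $\cP(\bu)$. Such a point lies in $\Theta$. All balls below are closed and have positive radius.

\begin{Lem}\label{lem:steer}
If $\bt$ is regular and $\delta>0$, then the $\delta$-neighbourhood of $\bt$ contains a ball of points that are $\delta$-reachable from $\bt$.
\end{Lem}

\begin{proof}
Let $h_\bu(\be)=\max_z\be^\top\bg_z(\bu)$, so that $h_\bt\ge0$. Let $\be$ range over unit vectors and $H$ over the convex hull of the Hessians. By regularity, $h_\bt(\be)$ is positive on the compact set $\{(\be,H):\be^\top H\bv\le0\}$. Hence, after multiplying $\bv$ by a small positive number, we have $h_\bt(\be)+\be^\top H\bv\ge2\eps$ for some $\eps>0$ and all $(\be,H)$.

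Consider the points $\bu=\bt+s(\bv+\bw)$ with $\|\bw\|\le\eps/\Gamma$. Here $s\in(0,\delta]$ is fixed and so small that $\|\bu-\bt\|\le\min(\delta,\eps/\Gamma)$ for all of them. For $P\in\cP(\bt)$ and every $\be$,
\[
 h_\bu(\be)+\be^\top H_P(\bv+\bw)\ge2\eps-\Gamma\|\bu-\bt\|-\Gamma\|\bw\|\ge0 .
\]
By separation, $\E_Q\bg_z(\bu)=-H_P(\bv+\bw)$ for some $Q$. Since $\E_P\bg_z(\bu)=sH_P(\bv+\bw)$, the mixture $(P+sQ)/(1+s)$ belongs to $\cP(\bu)$.
\end{proof}

The first phase extends the device of \citet{tw00}, whose adversary centres each outcome at a running estimate. Write $\bt_t^\circ=\bar A_t^{-1}\bar\bb_t$ for the minimizer of $L_{1:t}$.

\begin{Lem}[estimation phase]\label{lem:est}
Let a cycle at $\bt$ have the value $J$, let $U$ be a ball of points $\delta$-reachable from $\bt$, and let $0<\eps\le\delta$. There is a random sequence, each term of which takes finitely many values, with the following property. For all large $N$, we have $\p(\bt_N^\circ\notin U)\le\eps$, and every forecaster has $\E R_N\ge(J/2-C\delta)\log N$.
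\end{Lem}

\begin{proof}
The centre of $U$ lies in $\Theta$. So for any large $n$ we can fix $z_1,\dots,z_n$ such that $\bt_n^\circ$ is within half the radius of the centre. For $t>n$, draw $z_t$ as follows.
\begin{itemize}
\item If $\bt_{t-1}^\circ\in U$, take a member of $\cP(\bt_{t-1}^\circ)$ that is $\delta$-close to $\bar P_t\in\cP(\bt)$. Sample from a finitely supported law with the same first and second moments, which exists by Carath\'eodory's theorem.
\item Otherwise, sample from the empirical distribution of $z_1,\dots,z_{t-1}$.
\end{itemize}
In both cases the conditional law of $z_t$ lies in $\cP(\bt_{t-1}^\circ)$.

The increment $\bt_t^\circ-\bt_{t-1}^\circ=-(t\bar A_t)^{-1}\bg_{z_t}(\bt_{t-1}^\circ)$ is $O(1/t)$. Its conditional mean is $O(t^{-2})$, because $(t\bar A_t)^{-1}=((t-1)\bar A_{t-1})^{-1}+O(t^{-2})$. Hence $\E\|\bt_t^\circ-\bt_n^\circ\|^2\le C/n$. Fix $n$ so large that $\p(\bt_t^\circ\notin U)\le\eps$ for all $t\ge n$.

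For $t>n$, no prediction has a smaller conditional expected loss than $\bt_{t-1}^\circ$. All losses are at least $-\beta^2/(2\gamma)$. So the expected regret of any forecaster is at least that of the forecaster of Lemma~\ref{lem:ftl} with $\mu=0$, minus $Cn$. Lemma~\ref{lem:sample} applies with $C\delta$ in place of $\delta$, and $\int_1^Nr=J\log N+O(\log\rho)$.
\end{proof}

The second phase is a change of measure argument in the manner of \citet{merhav93} and \citet{lai98}; see also \citet{giz26}. The burst is drawn from an exponential tilt of $P$, whose optimal parameter need not be $\bt'$.

\begin{Lem}[hiding phase]\label{lem:hide}
Fix $\vk,\eps_0>0$ and $\delta\in(0,1/2)$, and let $N$ be large enough in terms of these numbers. Let $P\in\cP(\bu)$ and $\bt'\in\cB$ satisfy
\begin{equation}\label{eq:hide}
 \|\bu-\bt'\|\ge\eps_0\quad\text{and}\quad\E_Pe^{X/\vk}\ge1,\qquad\text{where }X=\ell_z(\bu)-\ell_z(\bt').
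\end{equation}
There is a random sequence of length at most $N$, consisting of a waiting part and a burst of length at most $C\eps_0^{-4}\log N$, with the following property. Every forecaster has expected regret at least $(1-2\delta)\vk\log N$ against the expert that plays $\bu$ while waiting and $\bt'$ in the burst.
\end{Lem}

\begin{proof}
Let $\dd Q=e^{X/\vk}\dd P/\E_Pe^{X/\vk}$ and $a=\E_QX$. Then $\dd Q/\dd P\le e^{X/\vk}$, so $a\ge\vk\KL(Q\|P)\ge0$. As $\E_PX\le-\gamma\eps_0^2/2$ and $|X|\le C$, Pinsker's inequality gives $a\ge c\vk\eps_0^4$.

Put $n=\lfloor(1-\delta)\vk\log N/a\rfloor$ and $M=\lfloor N/n\rfloor$. Divide time into slots of length $n$, and draw $\nu$ uniformly from $\{1,\dots,M\}$. The slots before $\nu$ form the waiting part and are i.i.d.\ from $P$. The slot $\nu$ is the burst and is i.i.d.\ from $Q$.

Let $E_i$ be the event that some prediction in the slot $i$ is farther than $1/\log N$ from $\bu$. Let $p_i$ be its probability when all outcomes are drawn from $P$. The expected regret while waiting is at least
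\[
 \frac\gamma{2\log^2N}\sum_{i=1}^Mp_i\,\frac{M-i}M\ge0 .
\]
The regret in the burst is always at least $-Cn$, so we are done if the displayed quantity exceeds $\log^2N$. Otherwise, the sum of $p_i$ over $i\le M(1-1/\log N)$ is at most $C\log^5N$.

Given $\nu=i$, the likelihood ratio of the first $i$ slots with respect to i.i.d.\ sampling from $P$ is at most $\exp(\sum X/\vk)$, the sum being over the burst. By Chebyshev's inequality, this is at most $N^{1-\delta/2}$ with probability $1-o(1)$. Therefore
\[
 \p(E_\nu)\le N^{1-\delta/2}\,\frac{C\log^5N}M+o(1)=o(1).
\]
On each round of the burst, the conditional expected regret is at least $-C$. It is at least $a-C/\log N$ when the prediction is within $1/\log N$ of $\bu$. So the burst contributes at least $n(a-o(1))=(1-\delta-o(1))\vk\log N$. All these estimates are uniform in $\bu$, $\bt'$, $P$ and the forecaster.
\end{proof}

\noindent\textbf{Step 1: perturbing the path.}\quad Fix regular points $\bt_1,\dots,\bt_m$ and cycles at them with values $J_k$. Choose $\vk_k\in(0,\Lambda(\bt_k,\bt_{k+1}))$, or put $\vk_k=0$ if this interval is empty. If $\vk_k>0$, there is $P_k\in\cP(\bt_k)$ for which one of the following holds:
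\begin{enumerate}
\item[(i)] $\bt_k\ne\bt_{k+1}$ and $\E_{P_k}\exp((\ell_z(\bt_k)-\ell_z(\bt_{k+1}))/\vk_k)>1$;
\item[(ii)] $\bt_k=\bt_{k+1}$ and $\bv_k^\top(\Sigma_{P_k}-\vk_kH_{P_k})\bv_k>0$ for a unit vector $\bv_k$.
\end{enumerate}
Take a small $\delta>0$ and balls $U_k$ from Lemma~\ref{lem:steer}, using the same ball for equal points. Choose $\bt_k'$ in the interior of $U_k$ so that, in case (ii), $\bt_{k+1}'-\bt_k'$ is a positive multiple of $\bv_k$.

If $\delta$ is small enough, there is $\eps_0\in(0,\delta)$ with the following property. Every $\bu$ within $\eps_0$ of $\bt_k'$ lies in $U_k$. If moreover $\vk_k>0$, then any $P\in\cP(\bu)$ that is $\delta$-close to $P_k$ satisfies \eqref{eq:hide} with $\bt'=\bt_{k+1}'$ and $\vk=\vk_k$. In case (i), this follows by continuity. In case (ii), for small $\eps_0$ we have $\bt_{k+1}'-\bu=h\be$ with $\eps_0\le h\le2\delta$ and a unit vector $\be$ within $\delta$ of $\bv_k$, so it follows from \eqref{eq:taylor}.

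\medskip\noindent\textbf{Step 2: the adversary.}\quad Fix $\eps\in(0,\eps_0)$ and put $N=\lfloor T/(2m)\rfloor$. For $k=1,\dots,m$, the adversary does the following.
\begin{itemize}
\item It runs $N$ rounds of a fresh estimation phase, with the $k$-th cycle and the ball of radius $\eps$ around $\bt_k'$. Let $\bu_k$ minimize the cumulative loss of this phase.
\item If $k<m$, $\vk_k>0$ and $\|\bu_k-\bt_k'\|\le\eps$, it runs the hiding phase for $\bu_k$ and $\bt_{k+1}'$.
\end{itemize}
The remaining rounds are i.i.d.\ from a member of $\cP(\bu_m)$, so the expected regret against $\bu_m$ is nonnegative on them.

Compare the forecaster with the expert that switches from $\bu_k$ to $\bu_{k+1}$ at the start of the $k$-th burst, or at the start of the next estimation phase if there is no burst. Since $\E\|\bu_{k+1}-\bt_{k+1}'\|\le C\eps$, using $\bu_{k+1}$ instead of $\bt_{k+1}'$ in a burst costs at most $C\eps\eps_0^{-4}\log N$ in expectation. Applying Lemmata~\ref{lem:est} and~\ref{lem:hide} conditionally on the past, we get
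\[
 \liminf_{T\to\infty}\frac{\cV_{T,m}}{\log T}\ge\sum_{k=1}^m\Big(\frac{J_k}2-C\delta\Big)+(1-\eps)(1-2\delta)\sum_{k=1}^{m-1}\vk_k-C\eps\eps_0^{-4}.
\]
Let $\eps\to0$, then $\delta\to0$, and finally take the supremum over the cycles and the numbers $\vk_k$. \qed

\subsection{Proof of Theorem \ref{th:main}: the upper bound}

Throughout, $\ttL=\log T$ and $T$ is large.

\medskip\noindent\textbf{Step 1: reduction to a Bayes forecaster.}\quad We use minimax duality as in \citet{aabr09}. Restrict the predictions to $\cB$ and round the outcomes to a finite $T^{-1}$-net in $\cK$. Rounding changes the regret by $O(1)$. Deterministic strategies now form a compact convex subset of a Euclidean space. The expected regret is continuous and convex in the strategy, and linear in the law of the sequence. By the minimax theorem, it suffices to bound the expected regret of the best response to each law.

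Fix a law, and let $\bvt_t\in\Theta$ minimize the conditional expectation of $\ell_t$ given the past. Let $\cR$ be the regret $\cR_{T,m}$ of these predictions. The vectors $\bg_t=\bg_{z_t}(\bvt_t)$ are martingale differences bounded by $G$. For an interval $I$ of rounds, put
\[
 D_I(\bu)=\sum_{t\in I}\|\bu-\bvt_t\|^2,\qquad X_t(\bw)=\ell_t(\bvt_t)-\ell_t(\bvt_t+\bw)=-\bw^\top\bg_t-\tfrac12\bw^\top A_t\bw .
\]

\noindent\textbf{Step 2: the predictions are close to the best expert.}\quad Let $\cE_1$ be the event that, for all intervals $I$ and all $\bu\in\cB$,
\begin{equation}\label{eq:E1}
 \Big\|\sum_{t\in I}\bg_t\Big\|\le C\sqrt{|I|\ttL},\qquad\Big|\sum_{t\in I}(\bu-\bvt_t)^\top\bg_t\Big|\le C\sqrt{\ttL(1+D_I(\bu))}.
\end{equation}
For fixed $I$ and $\bu$, the probability that the second sum exceeds $x$ in absolute value while $D_I(\bu)\le v$ is at most $2e^{-x^2/(2G^2v)}$, by the Azuma--Hoeffding argument. Take a union bound over $I$, over dyadic $v\in[1,CT]$ and over a $T^{-1}$-net of $\cB$, and treat the first sum coordinatewise. For large $C$ this gives $\p(\cE_1)\ge1-T^{-2}$.

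Let the best compound expert have nonempty segments $I_1,\dots,I_{m'}$, $m'\le m$, and values $\bu_k\in\Theta$. On $\cE_1$,
\[
 \cR\le\sum_k\Big(C\sqrt{\ttL(1+D_{I_k}(\bu_k))}-\frac\gamma2D_{I_k}(\bu_k)\Big).
\]
Hence $\cR\le C\ttL$ on $\cE_1$. If in addition $\cR\ge0$, then
\begin{equation}\label{eq:close}
 \sum_kD_{I_k}(\bu_k)\le C\ttL .
\end{equation}

\noindent\textbf{Step 3: blocks.}\quad Let $\sigma_1=1$, and let $\sigma_{j+1}$ be the first $t>\sigma_j$ with $\min_\bu D_{[\sigma_j,t]}(\bu)>1/\ttL$, if there is one. The event $\{\sigma_j=t\}$ is determined by $z_1,\dots,z_{t-1}$. These times cut the rounds into \emph{blocks} $B_j$ starting at $\sigma_j$. Each block has a centre $\bc_j\in\cB$ with $D_{B_j}(\bc_j)\le1/\ttL$.

Under \eqref{eq:close}, there are at most $m+C\ttL^2\le\ttL^3$ blocks. Indeed, each round lies in at most two of the intervals $[\sigma_j,\sigma_{j+1}]$. At most $m-1$ of these intervals straddle a switch, and each of the others contributes more than $1/\ttL$ to \eqref{eq:close}.

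We need two more events. Let $\cE_2$ be the event that, with $\mu=1$,
\[
 \sum_{s=\sigma_j}^t\big(\ell_s(\bvt_s)-\ell_s(\widehat\bt_{\sigma_j:s-1})\big)\le\frac{4G^2}\gamma\log\ttL\qquad\text{for all }j\le\ttL^3\text{ and }t\ge\sigma_j .
\]
By Lemma~\ref{lem:Lambda}, the exponential of $\gamma/G^2$ times this sum is a supermartingale. Ville's inequality gives $\p(\cE_2)\ge1-1/\ttL$.

Next, choose a set $W\ni\bzero$ of size at most $\ttL^C$ such that every $\bw\in2\cB$ is within $\|\bw\|/\ttL+1/T$ of $W$. A union of nets of dyadic balls will do. A \emph{plan} consists of a number $\xi\in\{i/\ttL:0\le i\le\ttL^2,\ i\in\mathbb Z\}$ and a piecewise constant sequence $\bw_0,\bw_1,\ldots\in W$ with at most $m$ pieces, all but the last of length at most $\ttL^2$. There are at most $\ttL^C$ plans. For a plan started on the round $s$, put
\[
 M_t=\sum_{i=s}^t\xi\,X_i(\bw_{i-s})\,\mathbf 1\big\{\xi\Lambda(\bvt_i,\bvt_i+\bw_{i-s})\le1\big\}.
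\]
By Lemma~\ref{lem:Lambda}, $e^{M_t}$ is a supermartingale. Let $\cE_3$ be the event that, for all plans,
\begin{align}
 \max_tM_t&\le\ttL+C\log\ttL&&\text{for every start }s\le T,\label{eq:any}\\
 \max_tM_t&\le C\log\ttL&&\text{for every start }s=\sigma_j,\ j\le\ttL^3.\label{eq:alarm}
\end{align}
For large $C$, Ville's inequality and the union bound give $\p(\cE_3)\ge1-1/\ttL$.

We always have $\cR\le CT$, and $\cR\le C\ttL$ on $\cE_1$. So the complement of $\cE=\cE_1\cap\cE_2\cap\cE_3$ contributes at most $C$ to $\E\cR$. It remains to prove a deterministic claim: for any sequence $T\to\infty$, any laws, and any outcomes in $\cE$ with $\cR\ge0$, we have $\limsup\cR/\ttL\le\sC_m$. We may pass to subsequences, so assume that $m'$ is constant and $\bu_k\to\bt_k\in\Theta$ for each $k$.

Split each segment $I_k$ into a \emph{head} and a \emph{tail}. The tail starts at the first $\sigma_j\in I_k$, and it is empty if there is none.

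\medskip\noindent\textbf{Step 4: the tails.}\quad For an interval $I\subseteq I_k$, \eqref{eq:E1} and \eqref{eq:close} give
\[
 \Big\|\sum_{t\in I}\bg_{z_t}(\bu_k)\Big\|\le\Big\|\sum_{t\in I}\bg_t\Big\|+\Gamma\sqrt{|I|D_I(\bu_k)}\le C\sqrt{|I|\ttL}.
\]
Thus Lemma~\ref{lem:nodrift} applies to the forecaster restarted at the beginning of the tail. Together with $\cE_2$, it bounds the regret against $\bu_k$ on the tail by $(\frac12\sJ(\bt_k)+o(1))\ttL$.

\medskip\noindent\textbf{Step 5: the heads.}\quad Call the nonempty sets $B_j\cap I_i$ \emph{cells}. The nonempty heads are exactly the cells that are not first in their block. For a cell $I=B_j\cap I_i$, let $\bw=\bu_i-\bc_j$, and let $\bw_I\in W$ be its approximation. Then
\begin{equation}\label{eq:cell}
 |I|\,\|\bw\|^2\le2D_I(\bu_i)+2D_I(\bc_j)\le C\ttL,\qquad|I|\,\|\bw-\bw_I\|^2\le C/\ttL .
\end{equation}
Write $\bu_i-\bvt_t=\bw_I+\bv_t$, where $\bv_t=(\bw-\bw_I)+(\bc_j-\bvt_t)$. We have $\sum_I\|\bv_t\|^2\le C/\ttL$, and so $|\sum_I\bv_t^\top A_t\bw_I|\le C$. The two inequalities in \eqref{eq:E1} give $|\sum_I\bv_t^\top\bg_t|\le C\sqrt\ttL$. Hence the regret on the cell is
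\begin{equation}\label{eq:approx}
 \sum_{t\in I}X_t(\bu_i-\bvt_t)\le\sum_{t\in I}X_t(\bw_I)+C\sqrt\ttL .
\end{equation}

Call a cell \emph{long} if its length exceeds $\ttL^2$, and cut each block into \emph{runs} after every long cell. In a run only the last cell can be long, so a plan can assign any vectors of $W$ to the cells of a run. At most $m$ runs contain heads, and they are of two kinds.

Suppose first that the run starts at $\sigma_j$. Use the plan with $\xi=\lfloor\ttL\gamma/G^2\rfloor/\ttL$, with $\bzero$ on the first cell and $\bw_I$ on each other cell $I$. All indicators equal one. By \eqref{eq:alarm} and \eqref{eq:approx}, the regret on the heads of this run is at most $C\sqrt\ttL$.

Otherwise the run follows a long cell $B_j\cap I_k$ and consists of the heads of $I_{k+1},\dots,I_l$ for some $l>k$. Passing to a subsequence, assume that the collection of these pairs $(k,l)$ does not depend on $T$. By \eqref{eq:cell} for the long cell, $\bc_j\to\bt_k$. All predictions in $B_j$ are within $\ttL^{-1/2}$ of $\bc_j$. So $(\bvt_t,\bvt_t+\bw_I)\to(\bt_k,\bt_i)$ uniformly over $t$ in the head $I$ of $I_i$.

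Fix any $\vk>\max_{k<i\le l}\Lambda(\bt_k,\bt_i)$, and use the plan with $\xi=\lfloor\ttL/\vk\rfloor/\ttL$ and the vectors $\bw_I$. By upper semicontinuity of $\Lambda$, all indicators on the run equal one for large $T$. Now \eqref{eq:any} and \eqref{eq:approx} bound the regret on the run by $(\vk+o(1))\ttL$.

\medskip\noindent\textbf{Step 6: assembling a path.}\quad For each pair $(k,l)$, let $i(k)\in(k,l]$ maximize $\Lambda(\bt_k,\bt_i)$. Steps 4 and 5 give
\[
 \limsup\frac\cR\ttL\le\frac12\sum_{k=1}^{m'}\sJ(\bt_k)+\sum_{(k,l)}\Lambda(\bt_k,\bt_{i(k)}).
\]
The ranges $(k,l]$ are disjoint, because a segment has only one head. List the distinct indices occurring in the last sum in increasing order, and append the other indices. In this permutation, each $i(k)$ immediately follows $k$. As $\sJ$ and $\Lambda$ are nonnegative, the right-hand side is at most $\sC_{m'}\le\sC_m$. \qed

\subsection{Proof of Proposition \ref{prop:shape}}

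We first show that $\Lambda\le\Lambda_*$, by the curvature comparison of \citet{vrw12}. Let $P\in\cP(\bt)$, $X=\ell_z(\bt)-\ell_z(\bt')$ and $\vk>\Lambda_*$. Let $\dd Q=(1+h)\,\dd P$ be the probability measure proportional to $e^{X/\vk}\dd P$. For $s\in[0,1]$, put $Q_s=(1-s)P+sQ$ and
\[
 f(s)=\E_{Q_s}\big[\ell_z(\bt)-\ell_z(\bt_{Q_s})\big],\qquad\phi(s)=\KL(Q_s\|P).
\]
Both functions vanish at zero together with their first derivatives. Differentiating twice and using the Cauchy--Schwarz inequality under $Q_s$, we get
\[
 f''(s)=\Big\|H_{Q_s}^{-1/2}\,\E_{Q_s}\Big[\frac h{1+sh}\,\bg_z(\bt_{Q_s})\Big]\Big\|^2\le\Lambda_*\,\E_P\frac{h^2}{1+sh}=\Lambda_*\phi''(s).
\]
Thus $\E_QX\le f(1)\le\Lambda_*\phi(1)$, and $\log\E_Pe^{X/\vk}=\E_QX/\vk-\phi(1)\le0$. This proves the first inequality in \eqref{eq:shape}.

For a cycle, let $S(t)=\int_0^tH_{P_s}\dd s$. Since $\Sigma_{P_t}\preceq\Lambda_*H_{P_t}$, the integrand in \eqref{eq:J} is at most $\Lambda_*\frac{\dd}{\dd t}\log\det S(t)$. As $S(\rho)=\rho S(1)$, we obtain $\sJ\le d\Lambda_*$, which gives the second inequality.

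If $d=1$, take $\bt_1=\dots=\bt_m=\bt_P$, where $P$ attains $\Lambda_*$. The constant cycle gives $\sJ(\bt_P)\ge\Lambda_*$, so both inequalities are equalities. \qed

\section{Proofs of the Results from Section \ref{sec:app}}

\subsection{Proof of Proposition \ref{prop:ew}}

The first claim is Lemma~\ref{lem:sample} for a constant schedule, with $n=\delta=0$.

For the second, fix $P$ and $z=(A,\bb)\in\cK$, and put $H=H_P$ and $\bg=\bg_z(\bt_P)$. For $w>0$, the mixture $Q=(P+w\delta_z)/(1+w)$ satisfies $\bg_z(\bt_Q)=H(H+wA)^{-1}\bg$. Let $a_j$ be the eigenvalues of $H^{-1/2}AH^{-1/2}$, and let $y_j$ be the coordinates of $H^{-1/2}\bg$ in an orthonormal eigenbasis. Keeping only the contribution of $z$ to $\Sigma_Q$, we find
\[
 \sJ_{\rm iid}\ge\tr(H_Q^{-1}\Sigma_Q)\ge\sum_j\frac{w\,y_j^2}{(1+wa_j)^3}.
\]
The choice $w=1/(2a_j)$ yields $y_j^2\le\frac{27}4\sJ_{\rm iid}a_j$. Summing over $j$, with $P$ the empirical distribution, gives $q(\bar z_t,z_t)\le\frac{27}4\sJ_{\rm iid}\tr(\bar A_t^{-1}A_t)$. For $t\ge2$, the quantity $\tr((t\bar A_t)^{-1}A_t)$ is at most the increment of $\log\det(t\bar A_t)$. These increments sum to at most $d\log T+C$. It remains to apply Lemma~\ref{lem:ftl}. \qed

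\subsection{Proof of Theorem \ref{th:fs}}

Since $R_T^{EW}\ge0$ and $\sC_1\ge0$, we may assume that $R_T^{FS}>0$. Let $\ttL=\log T$, let $\bt^\circ$ minimize $L_{1:T}$, and let $\widehat L^{EW}$ and $\widehat L^{FS}$ be the cumulative losses.

\medskip\noindent\textbf{Step 1: the slack in the mixability inequality.}\quad By \eqref{eq:incr},
\begin{equation}\label{eq:Z}
 \frac{Z_{s:t}}{Z_{s:t-1}}=e^{-\eta\ell_t(\widehat\bt_{s:t-1})-\eta\Delta_{s,t}},\qquad\Delta_{s,t}=\frac1{2\eta}\log\frac{\det S_{s:t}}{\det S_{s:t-1}}-\frac12\bg_{s,t}^\top S_{s:t}^{-1}\bg_{s,t}.
\end{equation}
The logarithm is at least $\tr(S_{s:t}^{-1}A_t)$. Together with the condition on $\eta$, this gives
\begin{equation}\label{eq:slack}
 2\eta\Delta_{s,t}\ge\tr\big[S_{s:t}^{-1}(A_t-\eta\bg_{s,t}\bg_{s,t}^\top)\big],\qquad A_t-\eta\bg_{s,t}\bg_{s,t}^\top\succeq A_t/2 .
\end{equation}
In particular, $\Delta_{s,t}\ge0$. The same condition makes $e^{-\eta\ell_t}$ concave on $\cB$. Since $V_t/V_{t-1}=\sum_sp_{s,t}Z_{s:t}/Z_{s:t-1}$, Jensen's inequality and \eqref{eq:Z} yield
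\begin{equation}\label{eq:mix}
 \widehat L^{FS}\le-\frac1\eta\log V_T-\sum_{t=1}^T\min_{s\le t}\Delta_{s,t},\qquad\widehat L^{EW}=-\frac1\eta\log Z_{1:T}-\sum_{t=1}^T\Delta_{1,t}.
\end{equation}

\noindent\textbf{Step 2: positive regret excludes drift.}\quad For $t<T$ we have $V_T\ge Z_{1:t}Z_{t+1:T}/(eT)$. Also, $-\eta^{-1}\log Z_{s:t}\le\min L_{s:t}+C\ttL$ for all $s\le t$. By \eqref{eq:mix},
\[
 L_{1:T}(\bt^\circ)<\widehat L^{FS}\le\min L_{1:t}+L_{t+1:T}(\bt^\circ)+C\ttL .
\]
As $L_{1:t}(\bt^\circ)-\min L_{1:t}\ge\|\nabla L_{1:t}(\bt^\circ)\|^2/(2\Gamma t)$ and $\nabla L_{1:T}(\bt^\circ)=\bzero$, we conclude that
\begin{equation}\label{eq:drift}
 \|\nabla L_{1:t}(\bt^\circ)\|\le C\sqrt{t\ttL}\qquad\text{for all }t\le T .
\end{equation}

\noindent\textbf{Step 3: comparing the slacks.}\quad Let $\eps_t=\min(1,\sqrt{\ttL/t})$. We claim that, for all $s\le t$,
\begin{equation}\label{eq:claim}
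 2\eta\Delta_{s,t}\ge\tr\big[S_{1:t}^{-1}(A_t-\eta\bg_{1,t}\bg_{1,t}^\top)\big]-C\eps_t/t .
\end{equation}
If $\mu+\Gamma(t-s+1)\le\gamma t/2$, then $S_{s:t}\preceq S_{1:t}/2$. In this case \eqref{eq:slack} gives $2\eta\Delta_{s,t}\ge\tr(S_{1:t}^{-1}A_t)$, which is enough.

Otherwise $S_{s:t-1}\succeq ctI_d$. This case includes $s=1$. By \eqref{eq:drift} and the boundedness of $\cB$,
\[
 \|\widehat\bt_{s:t-1}-\bt^\circ\|=\big\|S_{s:t-1}^{-1}\big(\nabla L_{s:t-1}(\bt^\circ)+\mu\bt^\circ\big)\big\|\le C\eps_t .
\]
Hence $\|\bg_{s,t}-\bg_{1,t}\|\le C\eps_t$. Replacing $S_{s:t}^{-1}$ in \eqref{eq:slack} by the smaller matrix $S_{1:t}^{-1}$, and then $\bg_{s,t}$ by $\bg_{1,t}$, proves \eqref{eq:claim}.

The trace in \eqref{eq:claim} equals $2\eta\Delta_{1,t}+O(t^{-2})$, and $\sum_t\eps_t/t\le C\log\ttL$. Since $V_T\ge Z_{1:T}/e$, \eqref{eq:mix} gives $\widehat L^{FS}\le\widehat L^{EW}+C\log\ttL$. This is the first assertion.

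Suppose that the second assertion fails along some sequence of horizons and outcomes. Pass to a subsequence on which $\bt^\circ\to\bt\in\Theta$. By \eqref{eq:drift} and Lemma~\ref{lem:nodrift}, $R_T^{EW}\le(\frac12\sJ(\bt)+o(1))\ttL\le(\sC_1+o(1))\ttL$. Together with the first assertion, this is a contradiction. \qed

\section{Proof of Theorem \ref{th:gap}}

\noindent\textbf{Step 1: i.i.d.\ sources on $\cK_1$.}\quad Let $P$ give total mass $w_k$ to the two pairs with index $k$, and put $W_j=\sum_{k\ge j}w_k$. The matrix $H=H_P$ is diagonal with $H_{jj}=\gamma+W_j$. Let $\theta_j$ be the coordinates of $\bt_P$. We have $A_{jj}\le1+\gamma$, with equality whenever $b_j\ne0$. Hence
\[
 \E_PA_{jj}^2\le(1+\gamma)H_{jj},\qquad\E_PA_{jj}b_j=(1+\gamma)H_{jj}\theta_j,\qquad\E_Pb_j^2=w_j .
\]
It follows that $\E_P(A_{jj}\theta_j-b_j)^2\le w_j$, and
\[
 \tr(H_P^{-1}\Sigma_P)\le\sum_{j=1}^d\frac{w_j}{\gamma+W_j}\le\sum_{j=1}^d\log\frac{\gamma+W_j}{\gamma+W_{j+1}}=\log(1+d^2).
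\]
Proposition~\ref{prop:ew} gives the first claim of (a).

\medskip\noindent\textbf{Step 2: a cycle on $\cK_1$.}\quad Let $\rho=1+d^2$. For $t\in(1+(k-1)d,\,1+kd]$, $1\le k\le d$, let $P_t$ be uniform on the two pairs with index $k$. Extend this by $P_{\rho t}=P_t$ to a cycle at $\bzero$.

On the $k$-th interval, $\Sigma_{P_t}=\be_k\be_k^\top$. At its start, the $k$-th diagonal entry of $\int_0^tH_{P_s}\dd s$ is at most $1+\gamma+\gamma(k-1)d\le2$. This entry then grows at speed $1+\gamma$. So the interval contributes at least $\log(1+d/2)/(1+\gamma)$ to the integral in \eqref{eq:J}. Since $(1+d/2)^3\ge1+d^2$ and $\gamma\le1/4$,
\[
 \sJ(\bzero)\ge\frac{d\log(1+d/2)}{(1+\gamma)\log(1+d^2)}\ge\frac d4 .
\]
The gradients at the origin are the vectors $\pm\be_k$, so the origin has no normal and is regular. Theorem~\ref{th:main} with $\bt_1=\dots=\bt_m=\bzero$ completes the proof of (a).

\medskip\noindent\textbf{Step 3: the family $\cK_2$.}\quad EW acts separately on the two groups of $d$ coordinates, and its static regret is the sum of the two regrets. On the second group the regret is nonnegative for every $\mu$, by Lemma~\ref{lem:ftl}. The first group is the game on $\cK_1$. So part (a) with $m=1$ gives the lower bound for EW.

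The last $d$ coordinates of $\bt_P$ equal $(w_1,\dots,w_d)/(1+\gamma)$. Thus $\bt_P$ determines $H_P$, and \eqref{eq:flat} applies. The first group contributes at most $\log(1+d^2)$ to $\tr(H_P^{-1}\Sigma_P)$ by Step 1, and the second contributes at most $1$. Hence $2\sC_1\le1+\log(1+d^2)$, and Theorem~\ref{th:fs} gives the bound for FS. \qed

\end{document}
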